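\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\AWGNC}{\mathrm{AWGNC}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\mf}{\textnormal{max-frac}}

\title{\bf An Averaging Proof for the Minimum Pseudoweight\\
of Certain Matrices with Rows of Weight Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

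\begin{document}
\maketitle

\begin{abstract}
The rows of weight~$2$ in a binary parity-check matrix tie the
coordinates together into classes. Zumbr\"agel, Flanagan and Skachek
showed that if there is one further row, and it meets each class at
most once, then the minimum AWGNC, BSC and max-fractional
pseudoweights equal the minimum distance. This note gives a shorter,
self-contained proof: for such a matrix, a pseudocodeword with largest
entry~$1$ dominates an explicit average of nonzero codewords. Their
corollary, that binary linear codes of length~$n$ and dimension~$2$
have pseudocodeword redundancy $n-2$, follows without a puncturing
argument.
\end{abstract}

\section{Introduction}

Under linear-programming decoding, the transmitted word competes with
all pseudocodewords of the chosen parity-check matrix~$\bH$. Their
effect on the additive white Gaussian noise channel (AWGNC), the
binary symmetric channel (BSC) and the binary erasure channel (BEC) is
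measured by \emph{pseudoweights}~\cite{FKKR,VK}. The minimum
pseudoweight $\w^{\min}(\bH)$ never exceeds the minimum distance~$d$.
The \emph{pseudocodeword redundancy} of a code counts the rows needed
to reach equality.

The principal theoretical result of Zumbr\"agel, Flanagan and
Skachek~\cite[Prop.~4.2]{ZFS} is a sufficient condition for
$\w^{\min}(\bH)=d$: all rows but one have weight~$2$, and the remaining
row meets each class of coordinates linked by those rows at most once.
They deduce that every binary $[n,2]$ code has pseudocodeword
redundancy $n-2$~\cite[Cor.~4.3]{ZFS}. These two statements are our
subject. The computer searches also reported in~\cite{ZFS} are not
revisited.

We know of two earlier routes to the proposition. The proof
in~\cite{ZFS}, retained in~\cite[Prop.~6.2]{ZSF}, takes a
pseudocodeword of least max-fractional weight and restricts its
support by two deletion arguments. It then estimates the weight in
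terms of class sizes, obtains a closed formula for the minimum, and
identifies that formula with~$d$. Alternatively, one may discard
redundant rows until the Tanner graph is a forest, and invoke the
theorem that the fundamental polytope of a cycle-free Tanner graph is
the convex hull of the code~\cite{VK}. That theorem is applied to
matrices of this kind in~\cite[Thm.~14]{GLWZ}; see also~\cite{Kos}.

Our proof rests on one observation. For these matrices, a
pseudocodeword with largest entry~$1$ is coordinatewise at least a
convex combination of nonzero codewords, so its entries sum to at
least~$d$. The combination is read off from a single inequality of the
fundamental cone. No minimizer is chosen, no class size appears, and
$d$ is never computed. Since we need only domination and not an exact
decomposition into codewords, no description of a polytope is needed
either.

From~\cite{ZFS} we keep the classes, the reduction to the
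max-fractional weight, and the focus on the class of a largest entry.
Averaging over configurations that continue through one neighbor at
each check is familiar from the ``skinny tree'' decompositions of
Koetter and Vontobel~\cite{KV} and of Arora, Daskalakis and
Steurer~\cite{ADS}. Here one such step already produces codewords.

Section~\ref{sec:settings} fixes the notation, and
Section~\ref{sec:basic} proves the standard comparison of
pseudoweights. The averaging proof and its corollary are in
Section~\ref{sec:two}.

\section{General Settings}\label{sec:settings}

Throughout, $\cC=\ker\bH\subseteq\mathbb{F}_2^n$ is an $[n,k,d]$ code
with $k\ge1$. The rows of $\bH$ may be dependent. Put
$\cI=\{1,\dots,n\}$, and let $\cI_j\subseteq\cI$ be the support of
row~$j$. We write $\one_S$ for the indicator vector of
$S\subseteq\cI$, and we regard codewords also as real $0/1$ vectors.
Inequalities between vectors are meant coordinatewise.

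The \emph{fundamental cone} $\cK(\bH)$ consists of the nonnegative
$\bx\in\mathbb{R}^n$ such that
\begin{equation}\label{eq:cone}
  x_\ell\le\sum_{i\in\cI_j\setminus\{\ell\}}x_i
  \quad\text{for all $j$ and all $\ell\in\cI_j$}.
\end{equation}
Its elements are the \emph{pseudocodewords}. They include the
codewords, since no codeword has exactly one $1$ in a set~$\cI_j$.

Let $\bx$ be nonnegative and nonzero, and put $\sigma=\sum_i x_i$. For
$t=0,\dots,n$ let $\Phi(t)$ be the sum of the $t$ largest entries
of~$\bx$, and extend $\Phi$ to $[0,n]$ by linear interpolation. This
function is concave, and increases strictly until it reaches~$\sigma$.
The four pseudoweights of $\bx$ are
\begin{align*}
  \w_{\mf}(\bx)&=\sigma/\max\nolimits_i x_i,\\
  \w_{\AWGNC}(\bx)&=\sigma^2/\textstyle\sum_i x_i^2,\\
  \w_{\BSC}(\bx)&=2\,\Phi^{-1}(\sigma/2),\\
  \w_{\BEC}(\bx)&=|\operatorname{supp}(\bx)|.
\end{align*}
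For each of them, $\w^{\min}(\bH)$ is the infimum over the nonzero
pseudocodewords. The corresponding \emph{pseudocodeword redundancy}
$\rho(\cC)$ is the least number of rows of a matrix $\bH$ with
$\ker\bH=\cC$ and $\w^{\min}(\bH)=d$, or $\infty$ if none exists. As
every such matrix has rank $n-k$, we have $\rho(\cC)\ge n-k$.

\section{Basic Results}\label{sec:basic}

The following comparison is due to Vontobel and Koetter~\cite{VK}. It
is quoted in~\cite{ZFS}; we prove it to keep this note self-contained.

\begin{lemma}\label{lem:compare}
Let $\w$ be any of the four pseudoweights. Every nonnegative nonzero
$\bx$ satisfies
\[ \w_{\mf}(\bx)\le\w(\bx)\le\w_{\BEC}(\bx). \]
In particular, $\w^{\min}_{\mf}(\bH)\le\w^{\min}(\bH)\le d$.
\end{lemma}

\begin{proof}
All four weights are invariant under positive scaling, so assume
$\max_i x_i=1$. Then $\w_{\mf}(\bx)=\sigma$. The lower bounds for the
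AWGNC and the BSC follow from $\sum_i x_i^2\le\sigma$ and
$\Phi(\xi)\le\xi$. With $b=|\operatorname{supp}(\bx)|$, the upper
bounds follow from $\sigma^2\le b\sum_i x_i^2$ (Cauchy--Schwarz) and
$\Phi(b/2)\ge\Phi(b)/2=\sigma/2$ (concavity). A codeword of
weight~$d$ now gives $\w^{\min}(\bH)\le d$.
\end{proof}

\section{Parity-Check Matrices with Rows of Weight 2}\label{sec:two}

Suppose that the rows of $\bH$ are divided into \emph{links}, each of
weight~$2$, and \emph{extra rows}, of any weight. View the links as the
edges of a graph on~$\cI$, and call its connected components
\emph{classes}.

For a link with support $\{i,i'\}$, condition~\eqref{eq:cone} says that
$x_i=x_{i'}$. Hence pseudocodewords are constant on classes. Also, a
union of classes contains both ends of a link or neither. Hence its
indicator is a codeword as soon as it meets every extra row in an even
number of positions.

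\begin{theorem}\label{thm:main}
Assume that the extra rows together have at most one nonzero entry in
each class~$S$, that is,
\begin{equation}\label{eq:hyp}
  \sum_{j\ \mathrm{extra}}|S\cap\cI_j|\le1 .
\end{equation}
Then $\w^{\min}(\bH)=d$ for all four pseudoweights.
\end{theorem}

With one extra row this is~\cite[Prop.~4.2]{ZFS}, and with none it
is~\cite[Lemma~4.1(b)]{ZFS}. Allowing several extra rows, as
in~\cite[Thm.~14]{GLWZ}, does not lengthen the proof.

\begin{proof}
Let $\bx\in\cK(\bH)$ have largest entry~$1$, attained on the
class~$T$. By Lemma~\ref{lem:compare} it suffices to show that
$\sum_i x_i\ge d$. We do so by finding a convex combination $\by$ of
nonzero codewords with $\by\le\bx$.

If $T$ meets no extra row, take $\by=\one_T$. Otherwise let
$\ell\in T\cap\cI_j$ for an extra row~$j$. Put
$N=\cI_j\setminus\{\ell\}$, and let $S_i$ be the class of $i\in N$.
By~\eqref{eq:hyp}, the classes $T$ and $S_i$, $i\in N$, are pairwise
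distinct, and each meets row~$j$ once and no other extra row. So every
$\one_{T\cup S_i}$ is a codeword. By~\eqref{eq:cone} we have
$s:=\sum_{i\in N}x_i\ge x_\ell=1$. The convex combination
\[ \by=\sum_{i\in N}\frac{x_i}{s}\,\one_{T\cup S_i} \]
equals $1$ on $T$, equals $x_i/s\le x_i$ on $S_i$, and vanishes
elsewhere. Thus $\by\le\bx$.
\end{proof}

\emph{Remark:} An example from~\cite{ZFS} shows why the classes must
be distinct. Take the links $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and the
extra row $\{1,2,3,4\}$. Then $d=4$, while the pseudocodeword
$\bx=(\frac13,\frac13,\frac13,1)$ has max-fractional weight~$2$. Here
$S_1=S_2=S_3$, so the three terms of $\by$ accumulate on one class,
and $\by=(1,1,1,1)$ is not dominated by~$\bx$.

\smallskip
We state the corollary in the generality of~\cite[Thm.~12]{GLWZ}. Its
last assertion is~\cite[Cor.~4.3]{ZFS}.

\begin{corollary}
If a generator matrix of $\cC$ has at most $k+1$ distinct nonzero
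columns, then $\rho(\cC)=n-k$ for all four pseudoweights. In
particular, $\rho(\cC)=n-2$ whenever $k=2$.
\end{corollary}

\begin{proof}
Let $\bg_1,\dots,\bg_n$ be the columns, and let $R\subseteq\cI$
contain one position for each distinct nonzero column. Then $|R|$ is
$k$ or $k+1$. Form $\bH$ from the following dual codewords, given by
their supports:
\begin{itemize}
\item for each $i\notin R$ with $\bg_i\ne\mathbf{0}$, the link
  $\{i,r\}$, where $r\in R$ and $\bg_r=\bg_i$;
\item for each $i$ with $\bg_i=\mathbf{0}$, the extra row $\{i\}$;
\item if $|R|=k+1$, one extra row given by a nonempty subset of $R$
  whose columns sum to zero.
\end{itemize}
There are $(n-|R|)+(|R|-k)=n-k$ rows. They are independent, because
each row of the first two kinds has a position $i\notin R$ used by no
other row, and the remaining row, if present, is nonzero. Hence
$\ker\bH=\cC$. Each class is either a single position with a zero
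column, or consists of one $r\in R$ and its copies. So~\eqref{eq:hyp}
holds, and Theorem~\ref{thm:main} gives $\rho(\cC)=n-k$. The last
assertion follows since $\mathbb{F}_2^2$ has only three nonzero
vectors.
\end{proof}

\end{document}
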